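# FINAL PREDICTION ERROR OF WIDE RELU NETWORKS WITH WEIGHT DECAY AND GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic estimates of the generalization error of neural networks rest on a linearization, which is justified when the number of weights is fixed. This paper treats one-hidden-layer ReLU networks with more hidden units than training samples. Both layers are trained to a global minimum of the squared error plus ordinary weight decay. The $N$ samples are independent, the $p$ inputs and the noise are Gaussian, $p=o(N)$, and the weight decay is at least of order $\sqrt{p/N}$. For every target with bounded fourth moment, the response of the trained network to one label is proved to be asymptotically linear. Hence leverage-corrected training errors estimate every bounded Lipschitz test loss, up to the fraction of leverages close to one. For complete models with a teacher of small norm and white inputs of growing dimension, one effective number of weights $\widehat m$ suffices. The mean square test error, truncated at a large level, is then asymptotically the training error divided by $(1-\widehat m/N)^2$. The range covered is shown to include cases where $\widehat m$ is proportional to $N$.

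## INTRODUCTION

Network design calls for an estimate of the generalization error that does not consume data. Akaike's *FPE* [1] multiplies the training error by a factor depending on the number of weights. Moody [16] introduced an effective number of weights for regularized networks. Larsen and Hansen [12], whose paper is the starting point here, derived the *FPER* estimator, which contains two such numbers. They later proposed correcting each training error separately by linear unlearning [11]. These derivations expand the cost around an isolated minimum, with the architecture held fixed.

Much more is now known for models with *fixed features*. Generalized cross-validation [8] and approximate leave-one-out remain consistent when the number of weights is proportional to $N$, under convexity and design conditions [5], [14], [20]. Exact asymptotics exist for nonconvex generalized linear models under a stability condition [22]. Hessian-based criteria have also been studied for networks close to the tangent kernel regime [17].

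These results do not cover a wide network whose features are learned under weight decay. That problem is convex in function space [2], [18], but it is neither smooth nor strongly convex. One sample can create or remove hidden units, and the network output need not be approximately Gaussian.

It is shown below that the linear response behind the classical estimates holds nevertheless. To my knowledge, this is the first consistency proof of such an estimate for wide feature-learning ReLU networks with an effective number of weights proportional to $N$. The main step is a structure result. The networks that weight decay can produce split into $e^{o(N)}$ cells, and *differences* of networks in one cell are nearly Gaussian given a few projections of the input.

## TRAINING AND GENERALIZATION

The training set $\mathcal T=\{x_i;y_i\}$, $i=1,\dots,N$, consists of independent samples of

$$y=g(x)+\varepsilon,\qquad x\in\mathbb R^p. \tag{1}$$

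Everything may depend on $N$ except the positive constants $\sigma,L,c_0$ below.

**Assumption 1** *The input is $\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le1$. The noise is $\mathcal N(0,\sigma^2)$ and independent of the input. The target satisfies $E\,g(x)^4\le L$.*

The model and the cost function are

$$f(x;w)=\sum_l a_l\,(u_l^\top x+b_l)_+,\qquad C_N(w)=S_N(w)+\kappa|w|^2, \tag{2}$$

where $w$ collects all $a_l,u_l,b_l$, and $S_N$ is the mean square training error.

**Assumption 2** *There are at least $N+2$ hidden units, $p/N\to0$, and $\kappa\ge c_0\sqrt{p/N}$. The estimate $\widehat w$ is any measurably chosen global minimizer of $C_N$.*

Write $\widehat f=f(\cdot;\widehat w)$, $\widehat y_i=\widehat f(x_i)$ and $r_i=y_i-\widehat y_i$. Let $e=y-\widehat f(x)$ be the error on an independent test sample. For a test loss $\ell$, the generalization error and its average over training sets are

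$$G_\ell=E\{\ell(e)\mid\mathcal T\},\qquad \Gamma_\ell=E\,G_\ell . \tag{3}$$

## ESTIMATING THE GENERALIZATION ERROR

Add an independent input $x$ with a label $v$ to the training set and retrain, keeping the product of sample size and weight decay fixed. Let $R(v;x)$ be the resulting residual at $x$. Define the slope $s(x)=R(1;x)-R(0;x)$, which lies in $[0,1]$.

**Theorem 1 (linear response)** *Under Assumptions 1 and 2, for every $A>0$,*

$$\sup_{|v|\le A}\big|R(v;x)-s(x)\,(v-\widehat f(x))\big|\to0\quad\text{in probability.} \tag{4}$$

Thus a training error is approximately a test error multiplied by a slope, and the slope can be measured. The fitted vector $\widehat y$ is a Lipschitz function of the label vector $y$. Define the effective number of weights and the leverages by

$$\widehat m=\sum_i\frac{\partial\widehat y_i}{\partial y_i}(y),\qquad h_i=E_z\frac{\partial\widehat y_i}{\partial y_i}(y+\delta z)=\frac1\delta E_z\{z_i\,\widehat y_i(y+\delta z)\}, \tag{5}$$

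where $z\sim\mathcal N(0,I_N)$ and $\delta>0$ is small. Label perturbation of this kind is due to Girard [10] and Ye [24].

At a smooth nondegenerate minimum, $\widehat m=\operatorname{tr}[H_NJ_N^{-1}]$. Here $J_N$ is half the Hessian of $C_N$, and $H_N$ is the Gauss–Newton matrix. This is the first effective number of [12], with the Gauss–Newton form in the numerator. Eq. (5) needs no invertibility.

**Theorem 2 (arbitrary targets)** *Let Assumptions 1 and 2 hold, and let $\ell:\mathbb R\to[0,1]$ be Lipschitz. Put*

$$\widehat G_\ell=\frac1N\sum_i\ell\Big(\frac{r_i}{1-h_i}\Big), \tag{6}$$

*counting terms with $h_i=1$ as zero. Let $\nu_\eta$ be the fraction of samples with $h_i>1-\eta$. Then for every $\eta>0$,*

$$\lim_{\delta\to0}\limsup_{N\to\infty}P\big(|\widehat G_\ell-G_\ell|>\nu_\eta+\eta\big)=0 .$$

Both $\widehat G_\ell$ and $\nu_\eta$ are computed without knowledge of $\Sigma$, $\sigma$ or $g$. For complete models the leverages can be replaced by one number, and no label perturbation is needed.

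**Assumption 3** *$\Sigma=I$, $p\to\infty$, and $g=f(\cdot;w^\circ)$ with $\kappa|w^\circ|^2\to0$.*

**Theorem 3 (complete models)** *Under Assumptions 1–3 the following hold.*

*(a) With probability tending to one, $\widehat m/N$ is bounded away from $1$. For every bounded Lipschitz $\ell$,*

$$\frac1N\sum_i\ell\Big(\frac{r_i}{1-\widehat m/N}\Big)-G_\ell\to0\quad\text{in probability.} \tag{7}$$

*(b) Let $G^{(A)}=E\{\min(e^2,A^2)\mid\mathcal T\}$. For every $\eta>0$,*

$$\lim_{A\to\infty}\limsup_{N\to\infty}P\Big(\Big|G^{(A)}-\frac{S_N(\widehat w)}{(1-\widehat m/N)^2}\Big|>\eta\Big)=0. \tag{8}$$

*(c) Suppose $N\le p^q$ for a fixed $q$, and $\kappa=c_0\sqrt{p/N}$ with $c_0$ small enough in terms of $q$ and $\sigma$. Then, with probability tending to one, $\widehat m/N$ is also bounded away from $0$.*

By bounded convergence, the estimator in Eq. (7) is asymptotically unbiased for $\Gamma_\ell$. The *FPER* factor $(N+m_2)/(N-2m_1+m_2)$ agrees with Eq. (8) to first order in the effective numbers divided by $N$. Part (c) shows that Eq. (8) holds far beyond that order, and the second number $m_2$ does not enter.

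## CHOOSING THE WEIGHT DECAY PARAMETER

The optimal weight decay of [12] involves the unknown true weights. Theorem 3 gives an observable rule. Train with a fixed finite number of candidate values of $\kappa$, each satisfying Assumptions 2 and 3. Keep the candidate with the smallest estimate in Eq. (7). By a union bound, its $G_\ell$ exceeds that of the best candidate by a quantity tending to zero in probability.

## CONCLUSION

Under Assumptions 1 and 2, a wide ReLU network with weight decay responds linearly to a single label, although its features are learned. This justifies leverage-corrected error estimates. Under Assumption 3 it gives a final prediction error with one effective number of weights.

The results concern global minimizers and independent Gaussian inputs. No convergence rate is claimed, and the truncation in Eq. (8) has not been removed.

## APPENDIX

Symmetrization, the contraction principle, Dudley's bound and Gaussian concentration are used as in [13]. So is Sudakov's bound: a subset of a Hilbert space with Gaussian width $W$ splits into at most $\exp(CW^2/t^2)$ parts of diameter $t$. Constants $C$ do not depend on $N$ or on the auxiliary small parameters.

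### A. Preliminaries

Substituting $\Sigma^{1/2}x$ for $x$, we take $x$ standard Gaussian. The neurons become $\phi_\theta(x)=(d_\theta^\top x+b)_+$, where $\theta=(u,b)$ lies in the unit ball $\Theta$ and $d_\theta=\Sigma^{1/2}u$. Let $\|f\|$ be the $L^2$ norm. Let $\|f\|_1$ be the infimum of $\sum|a_l|$ over representations $f=\sum a_l\phi_{\theta_l}$.

Put $\Lambda=N\kappa$. By rescaling each unit and applying Carathéodory's theorem, $\widehat f$ minimizes the convex cost

$$\mathcal C(f)=\tfrac12\sum_i(y_i-f(x_i))^2+\Lambda\|f\|_1$$

over networks of all widths [2], [18]. By duality, $r$ is the Euclidean projection of $y$ onto

$$K=\Big\{r:\ \sup_{\theta\in\Theta}\Big|\sum_i r_i\phi_\theta(x_i)\Big|\le\Lambda\Big\}.$$

Hence $r$ is 1-Lipschitz in $y$, and $R(\cdot;x)$ is nondecreasing and 1-Lipschitz. Also $R(\widehat f(x);x)=0$, because $\widehat f$ remains optimal when that label is added.

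Choose $C_1$ so that $\mathcal C(0)\le(C_1-1)N$ with probability tending to one. Set

$$B=(C_1/c_0)\sqrt{N/p}\to\infty,\qquad \mathcal B=\operatorname{conv}\{\pm B\phi_\theta\}.$$

All minimizers below lie in $\mathcal B$ with probability tending to one. Note that $B^2p=CN$.

Let $Z$ be either the isonormal process on $L^2$ or the Rademacher process $n^{-1/2}\sum_{j\le n}\pm f(x_j)$ with $n\ge p$. Dudley's bound gives

$$E\sup_\theta|Z(\phi_\theta)|\le C\sqrt p,\qquad E\sup_{|\theta-\theta'|\le\zeta}|Z(\phi_\theta-\phi_{\theta'})|\le C\sqrt{\zeta p}. \tag{9}$$

Let $\mathcal B_k$ consist of the networks $(B/k)\sum_{l\le k}\pm\phi_{\theta_l}$. Partition $\Theta$ into sets of diameter $\zeta$. The *$\zeta$-pattern* of such a network records the signs and the sets containing the $\theta_l$. There are at most $(C/\zeta)^{(p+1)k}$ patterns. By Eq. (9), the expected supremum of $Z$ over differences of networks with equal patterns is at most $C\sqrt{\zeta N}$.

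Convergence of random functions means locally uniform convergence in probability.

**Lemma 1**

*(a) There is a tight random variable bounding $E_x|f(x)|$ for all $f\in\mathcal B$ with $\mathcal C(f)\le(C_1+1)N$. In particular, $\widehat f(x)$ and $R(\cdot;x)$ are tight.*

*(b) If a random 2-Lipschitz function $\Delta$ is independent of $\varepsilon$ and $\Delta(\varepsilon)\to0$ in probability, then $\Delta\to0$.*

*(c) Add to $\mathcal C$ a nonnegative convex loss $\mathcal D(f)$ on further independent samples, and let $R'$ be the new response. Let $f_+$ be the fit to $N+1$ ordinary samples. If $\mathcal D(f_+)/N\to0$ in probability, then $R'-R\to0$.*

*Proof.* (a) The empirical mean of $|f|$ is bounded. By symmetrization, contraction and Eq. (9), its largest deviation from $E_x|f|$ over $\mathcal B$ has bounded expectation.

(b) The Gaussian density is bounded below on compact sets.

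(c) By strong convexity in the fitted values, adding $\mathcal D$ changes the $N+1$ ordinary residuals by at most $2\mathcal D(f_+)$ in squared norm. By exchangeability the last residual changes by $o(1)$ in probability. Apply (b), noting that $g(x)$ is tight. ∎

### B. Gaussian cells

For a subspace $U$ and $0<\rho<1$, a *$(U,\rho)$-pair* consists of two standard Gaussian inputs $x_1,x_2$. Their projections $z_1,z_2$ on $U$ have correlation $\rho$, and their components in $U^\perp$ are independent. Put $V_F(z)=\operatorname{Var}(F(x)\mid z)$, where $z$ is the projection of $x$ on $U$.

**Lemma 2** *For every $\xi>0$ there is $D$ with the following property. For every $\tau>0$ there are $m$ and $\rho$ such that, for large $N$, $\mathcal B$ splits into at most $e^{\xi N}$ cells of $L^2$ diameter at most $D$. Each cell has a subspace $U$ of dimension $\min(m,p)$, taken from a fixed family of size $e^{o(N)}$. For a $(U,\rho)$-pair,*

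$$\Big|E\,e^{\mathrm i(F(x_1)+F'(x_2))}-E\,e^{-(V_F(z_1)+V_{F'}(z_1))/2}\Big|\le\tau \tag{10}$$

*whenever $F$ and $F'$ are linear combinations of differences of members of the cell, with coefficients of absolute sum at most $1/\tau$.*

We use the multivariate fourth moment theorem of Peccati and Tudor [19] in the following form. Consider centered Gaussian polynomials of bounded degree and variance. Flatten each Hermite coefficient tensor of order $q\ge2$ into a matrix with $j$ row indices and $q-j$ column indices, $1\le j<q$. If the Schatten 4-norms $\|\cdot\|_4$ of all these matrices tend to zero, the polynomials are asymptotically Gaussian with their own variances.

Decompositions of polynomials into nearly Gaussian parts appear in [9], and conditional Gaussian equivalence for random features in [23]. The new point here is that Maurey's sampling argument [3], applied in the Schatten 4-norm, describes the non-Gaussian part of a network with few neurons.

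*Proof.* We intersect four partitions, each with at most $e^{\xi N/4}$ parts. Put $\tau_1=\tau^2/20$.

*Diameter.* The width of $\mathcal B$ is at most $C\sqrt N$. Sudakov's bound gives the first partition, with $D=C/\sqrt\xi$.

*High degrees.* Let $\Pi$ project onto Hermite degrees above $Q$. Since $\phi_\theta$ is 1-Lipschitz, $\|\Pi\phi_\theta\|^2\le1/Q$. By Dudley's bound, $\Pi\mathcal B$ has width at most $CQ^{-1/4}\sqrt N$. For large $Q$ we obtain a second partition within whose parts $\|\Pi(f-f')\|\le\tau_1$.

*Non-Gaussian part.* Given $U$, let $T_{q,j}F(z)$ be the flattened Hermite tensors of $F(z,\cdot)$, regarded as a function on $U^\perp$. Define the seminorm

$$|F|_U^2=E_z\sum_{2\le q\le Q}\ \sum_{1\le j<q}\|T_{q,j}F(z)\|_4^2\ \le\ Q\|F\|^2 .$$

Write $f\in\mathcal B$ as $B\,E\{\pm\phi_\theta\}$ for a random signed neuron. The matrix $E\,d_\theta d_\theta^\top$ has trace at most one. Choose $U$ from a net of $e^{C_mp}$ subspaces so that its projector is within $m^{-1/2}$ of the projector on the top $m$ eigenvectors. If $p\le m$, take $U=\mathbb R^p$. The components $d,d'$ in $U^\perp$ of two independent directions then satisfy

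$$E(d^\top d')^2\le4/m .$$

For one neuron, the conditional tensor of order $q$ is $t\,(d/|d|)^{\otimes q}$ with $|t|\le|d|$. Sample $k$ neurons independently, and let $M_1,\dots,M_k$ be their flattenings. Expand $\|\sum\pm M_l\|_4^4$ and average over independent signs. Only paired indices survive. A pairing of distinct $l,l'$ contributes at most $(d_l^\top d_{l'})^2$, because $j\ge1$ and $q-j\ge1$. By symmetrization,

$$E\Big\|\sum_l(M_l-EM_l)\Big\|_4^4\le16\,(k+12k^2/m).$$

Take $k=\lceil\gamma B^2\rceil$. Then some $f^\flat\in\mathcal B_k$ satisfies

$$|f-f^\flat|_U^2\le4Q^2\Big(\frac1{\gamma^3B^2}+\frac{12}{\gamma^2m}\Big)^{1/2}. \tag{11}$$

Fix a small $t>0$. Split $\mathcal B_k$ by $\zeta$-patterns, and split each pattern into parts of $L^2$ diameter $t$. The logarithm of the number of parts is at most

$$C\gamma N\log(C/\zeta)+C\zeta N/t^2 .$$

Choose $\zeta$, and then $\gamma$, to make this at most $\xi N/5$. Next choose $m$ so that the bound in Eq. (11) is below $t^2$ for large $N$. This is possible because $B\to\infty$. The third partition classifies $f$ by $U$ and by the part containing $f^\flat$. Within its parts, $|f-f'|_U\le(2+\sqrt Q)t$.

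*Conditional means.* Within a cell constructed so far, the functions $E\{(I-\Pi)f\mid z\}$ form a set of diameter at most $D$ in a space of bounded dimension. A bounded number of further parts reduces this diameter to $\tau_1$.

Now let $F$ be as in the statement. Its conditional mean has norm at most $2\tau_1/\tau$, and its conditional Hermite components above degree $Q$ have norm at most $\tau_1/\tau$. The remainder has norm at most $D/\tau$ and seminorm at most $(2+\sqrt Q)t/\tau$. The same holds for $F'$.

Apply the fourth moment theorem conditionally on $z_1,z_2$, given which the two inputs are independent. For small $t$ it shows that the first expectation in Eq. (10) is within $\tau/2$ of $E\,e^{-(V_F(z_1)+V_{F'}(z_2))/2}$. Finally,

$$E\Big(\sqrt{V_{F'}(z_1)}-\sqrt{V_{F'}(z_2)}\Big)^2\le2(1-\rho^Q)(D/\tau)^2+2(\tau_1/\tau)^2 .$$

The map $a\mapsto e^{-a^2/2}$ is 1-Lipschitz, so taking $\rho$ close to one proves Eq. (10). ∎

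### C. Proof of Theorem 1

Limits are taken in the order $N\to\infty$, $\tau\to0$, $\eta\to0$. The sign $\approx$ means that the difference tends to zero in probability in this iterated limit.

**Step 1: an auxiliary block.** Draw $n=\lfloor\eta^2N\rfloor$ new inputs with independent standard normal labels. In this section they are denoted $(x_j,y_j)$, $j\le n$. Let $\ell_M$ be the Huber loss with threshold $M=1/\eta$. Its derivative $\psi_M$ is clipping to $[-M,M]$. Put

$$\mathcal H(f)=\mathcal C(f)+\sum_{j\le n}\ell_M(e_j(f)),\qquad e_j(f)=y_j-f(x_j),$$

and let $f^*$ minimize $\mathcal H$.

By Lemma 1(a), the block loss of an independent fit is of order $Mn\le\eta N$. By Lemma 1(c), adding block samples $2,\dots,n$ therefore changes $R$ negligibly. The Huber and square losses give the same residual whenever the latter is smaller than $M$ in absolute value. Since $R$ is tight,

$$e_1(f^*)\approx R(y_1;x_1). \tag{12}$$

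Since $\ell_M$ is convex with 1-Lipschitz derivative, optimality of $f^*$ also gives

$$\mathcal H(f)-\mathcal H(f^*)\ge\tfrac12\sum_j\big(\psi_M(e_j(f))-\psi_M(e_j(f^*))\big)^2. \tag{13}$$

**Step 2: a finite set of networks.** Sample $k=\lceil CB^2/\eta^3\rceil$ neurons from an optimal representation of $f^*$. The sampled network is unbiased, has no larger penalty, and increases the expected losses by at most $CB^2N/k$. Thus some member of $\mathcal B_k$ is within $\eta n$ of $\min\mathcal H$.

Split $\mathcal B_k$ by $\zeta$-patterns and into parts of $L^2$ diameter $\zeta$. Symmetrization and contraction give

$$E\sup\frac1n\sum_j|f(x_j)-f'(x_j)|\le\zeta+C\sqrt\zeta/\eta,$$

where the supremum runs over all pairs lying in a common part. Choose $\zeta$ to make this at most $\eta^3$.

From each part select one network whose $\mathcal C$ is within $1$ of the infimum on that part. Discard those with $\mathcal C>(C_1+1)N$, and include the zero network. The resulting set $\mathcal F$ depends only on $\mathcal T$, and $\log|\mathcal F|\le K_\eta n$ for a constant $K_\eta$. Since $\ell_M$ is $M$-Lipschitz, Markov's inequality gives

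$$\min_{\mathcal F}\mathcal H\le\min\mathcal H+3\eta n$$

with probability at least $1-\eta-o(1)$.

**Step 3: a random near-minimizer.** Apply Lemma 2 with $\xi=\eta^4/2$, and put $\beta=K_\eta/\eta$. Neither $\beta$ nor $D$ depends on $\tau$. For each cell $\mathcal A$ meeting $\mathcal F$, define

$$\Phi(\mathcal A)=-\beta^{-1}\log\sum_{f\in\mathcal A\cap\mathcal F}e^{-\beta\mathcal H(f)} .$$

Draw a cell with probability proportional to $e^{-\eta\Phi(\mathcal A)}$. Then draw $f\in\mathcal A\cap\mathcal F$ with probability proportional to $e^{-\beta\mathcal H(f)}$. Call the joint law of the data and these draws $P$.

Bounding the two entropies by the logarithms of the cardinalities shows that the conditional mean of $\mathcal H(f)$ is at most

$$\min_{\mathcal F}\mathcal H+\xi N/\eta+K_\eta n/\beta\le\min_{\mathcal F}\mathcal H+2\eta n .$$

Eqs. (12), (13) and exchangeability now give, under $P$,

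$$e_j(f)\approx R(y_j;x_j),\qquad j=1,2. \tag{14}$$

**Step 4: making two samples fresh.** Define $P^0$ like $P$, but omit samples 1 and 2 when drawing the cell. Let $\pi$ be the law on $\mathcal A\cap\mathcal F$ obtained by omitting them from the second draw as well.

Let $\Psi\ge0$ be the increase of $\Phi(\mathcal A)$ caused by these two samples. Then $dP/dP^0\ge e^{-\eta\Psi}$. Jensen's inequality gives

$$\eta\Psi\le\int(|e_1|+|e_2|)\,d\pi. \tag{15}$$

Let $\omega_U$ be the density of a $(U,\rho)$-pair with respect to an independent pair. Put $P^*=\omega_U(x_1,x_2)P^0$, where $U$ belongs to the drawn cell. Under $P^*$, conditionally on $(\mathcal T,\mathcal A,\pi)$, the two inputs form a $(U,\rho)$-pair and their labels are independent standard normals. By Eq. (15) and Lemma 1(a), $\eta\Psi$ is tight under $P^*$.

We claim that Eq. (14) also holds under $P^*$. Choose $A$, independently of $N$, with $E(\omega_U-A)_+\le\tau$. Hoeffding's inequality and a union bound over the $e^{o(N)}$ subspaces show that, with probability tending to one,

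$$\max_U\frac1{n-1}\sum_{j\ge2}\min(\omega_U(x_1,x_j),A)\le2 .$$

Let $\mathcal E$ be the event $|e_1(f)-R(y_1;x_1)|>t$, for a fixed $t>0$. Samples $2,\dots,n$ are exchangeable under $P$. Hence, for every $a>0$,

$$P^*(\mathcal E)\le\tau+P^*(\eta\Psi>a)+e^a\,(2P(\mathcal E)+o(1)).$$

This proves the claim for $j=1$, and $j=2$ is symmetric.

From now on we work under $P^*$. In the draw of $f$, replace the Huber loss of samples 1 and 2 by the square loss. This multiplies the weights by a factor in $(0,1]$ which equals one when $|e_1|,|e_2|\le M$. Therefore Eq. (14) persists.

**Step 5: rotation.** Fix $f_0\in\mathcal A\cap\mathcal F$ and put $a_j=f_0(x_j)$. These variables are tight and independent of the two labels. Let $\mu$ be the law of $\big(f(x_1)-a_1,\,f(x_2)-a_2\big)$ for $f\sim\pi$. For $v\in\mathbb R^2$ define

$$\mu_v(du)\propto e^{-\beta|v-u|^2/2}\mu(du),\qquad P_j(t)=t-R(a_j+t;x_j).$$

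Eq. (14) states that a draw $u\sim\mu_v$ satisfies

$$u\approx(P_1(v_1),P_2(v_2)) \tag{16}$$

when $v_j=y_j-a_j$. A tight shift of a Gaussian vector preserves events of vanishing probability. So Eq. (16) also holds for an independent standard Gaussian $v$.

Let $v,v'$ be standard Gaussian vectors with the same first coordinate and independent second coordinates. Draw $u\sim\mu_v$ and $u'\sim\mu_{v'}$ independently, and set

$$\Xi(\mu)=E\{\min(1,|u_1-u_1'|)\mid\mu\}.$$

By Eq. (16), $E\,\Xi(\mu)\to0$. For fixed $\beta$, the functional $\Xi$ is bounded and weakly continuous.

For fixed $\eta$, the random measures $\mu$ are tight, since $E\int|u|^2d\mu\le2D^2$. The law of a random measure is determined by the joint laws of finitely many independent draws from it. Their characteristic functions are averages of the first expression in Eq. (10). The sum $V_F+V_{F'}$ is unchanged when $(F,F')$ is rotated. Hence, as $N\to\infty$ and then $\tau\to0$, every limit law of $\mu$ is invariant under rotations of $\mathbb R^2$.

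It follows that $E\,\Xi(O\mu)\to0$ for a rotation $O$ by $45^\circ$. Using Eq. (16) once more,

$$P_1(v_1)+P_2(v_2)\approx P_1(v_1')+P_2(v_2'),$$

where the Gaussian vectors $v,v'$ now have equal coordinate sums and independent coordinate differences.

The pair $(P_1,P_2)$ is tight and 1-Lipschitz. In every limit in law, $P_1(a)+P_2(b)$ thus depends only on $a+b$. By Cauchy's functional equation, both functions are affine and have the same slope. This last step parallels the classical characterization of the Gaussian law by independence in two coordinate systems.

Under $P^*$, the pair $(\mathcal T,x_1)$ has its original law. Since $a_1$ is tight, $R(\cdot;x)$ is asymptotically affine. It vanishes at the tight point $\widehat f(x)$, which proves Eq. (4). ∎

The equality of the two slopes gives in addition

$$E^*\big(s(x_1)-s(x_2)\big)^2\to0. \tag{17}$$

### D. Proof of Theorem 2

Let $R_i$ and $s_i$ be the response and slope at $x_i$ of the training set without sample $i$. Then $r_i=R_i(y_i)$. We first show that, for bounded Lipschitz $\Omega$ and $k\in\{0,1\}$,

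$$\frac1N\sum_i\varepsilon_i^k\,\Omega(s_i,r_i)-E\{\varepsilon^k\,\Omega(s(x),s(x)e)\mid\mathcal T\}\to0 \tag{18}$$

in probability. This is the stability argument of Rogers and Wagner [21].

Let $\Delta_i$ be the $i$th summand minus its conditional mean given the other samples. By Lemma 1(a) and (c), deleting one sample changes the response function negligibly. Hence $\Delta_1$ is within $o(1)$ in $L^2$ of a variable not involving sample 2. Such a variable is orthogonal to $\Delta_2$. Thus $E\Delta_1\Delta_2\to0$, and the average of the $\Delta_i$ tends to zero. The same stability and Theorem 1 identify the conditional means, which proves Eq. (18).

The labels $y+\delta z$ obey Assumption 1 with noise variance $\sigma^2+\delta^2$. Let $R_i^\delta$ and $s_i^\delta$ be their responses and slopes. By Theorem 1, the average over $z_i$ of the derivative of $R_i^\delta$ at $y_i+\delta z_i$ is $s_i^\delta+o(1)$ in $L^1$.

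Moreover, $|r(y+\delta z)-r(y)|\le\delta|z|$. Exchangeability and Lemma 1(b) give $R_i^\delta-R_i\to0$ as $\delta\to0$. Therefore

$$\lim_{\delta\to0}\limsup_N E|1-h_i-s_i|=0,$$

and $s_i$ may be replaced by $1-h_i$ in Eq. (18).

Take a Lipschitz function $\chi$ with values in $[0,1]$, equal to $0$ below $\eta/2$ and to $1$ above $\eta$. Apply Eq. (18) to $\chi(s)\ell(r/s)$ and to $1-\chi(s)$. The first function is Lipschitz on bounded sets, which suffices by tightness.

The first application matches the parts of $\widehat G_\ell$ and $G_\ell$ weighted by $\chi$. By the second, both remaining parts lie in $[0,\nu_\eta+o(1)]$. ∎

### E. Proof of Theorem 3

**Reduction to pure noise.** Let $r^0$ be the projection of the noise vector onto $K$. Monotonicity of projections gives

$$|r-r^0|^2\le\sum_i(r_i-r_i^0)g(x_i)\le2\Lambda\|g\|_1=o(N).$$

By Lemma 1(b) and Theorem 1, the slopes for the targets $g$ and $0$ agree asymptotically.

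For a 1-Lipschitz map $r$, the second-order Stein inequality [6] states that

$$E(\varepsilon^\top r-\sigma^2\operatorname{div}r)^2\le\sigma^2E|r|^2+\sigma^4N.$$

Consequently, in probability,

$$1-\widehat m/N=\frac{\varepsilon^\top r}{\sigma^2N}+o(1). \tag{19}$$

We may therefore study residuals, slopes and $\widehat m$ with $g=0$. In that case $r$ is an odd function of $\varepsilon$.

Let $X_I$ be the matrix with rows $(x_i^\top,1)$, $i\in I$. Let $\mathcal X$ be the set of input arrays satisfying $\|X_I\|^2\le C(p+|I|\log(eN/|I|))$ for all nonempty $I$. The Gaussian operator norm bound and a union bound give $P(\mathcal X)\to1$.

**Lemma 3** *Let $g=0$. Uniformly over $\mathcal X$, with $N\to\infty$ first:*

*(a) Deleting a fixed set $I$ of at most $\alpha N$ samples, and setting their residuals to zero, gives a vector $r^I$ with $N^{-1}E_\varepsilon|r-r^I|^2\to0$ as $\alpha\to0$.*

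*(b) $N^{-1}E_\varepsilon|r-\psi_A(r)|^2\to0$ as $A\to\infty$.*

*Proof.* Let $\bar r_i$ be $r_i$ clipped at level $A_i$. In (a), take $A_i=0$ on $I$ and $A_i=\infty$ elsewhere. In (b), take $A_i=A$ and $\alpha=4\sigma^2/A^2$.

Replace $\varepsilon$ by its projection on the ball of radius $2\sigma\sqrt N$. This changes it only with exponentially small probability. In both cases at most $\alpha N$ coordinates are then clipped.

The process $Y_\theta=\sum_i(r_i-\bar r_i)\phi_\theta(x_i)$ is odd in $\varepsilon$, hence centered. Its increments are Lipschitz in $\varepsilon$ with constant $|\theta-\theta'|\max_{|I|\le\alpha N}\|X_I\|$. By Gaussian concentration and Dudley's bound, $\zeta=\sup_\theta|Y_\theta|/\Lambda$ satisfies

$$E_\varepsilon\zeta\le C\sqrt{p/N+\alpha\log(e/\alpha)}.$$

The vector $\tilde r=\bar r/(1+\zeta)$ lies in $K$, and

$$|\varepsilon-\tilde r|^2-|\varepsilon-r|^2\le\sum_i(|\varepsilon_i|-A_i)_+^2+C\min(\zeta,1)|\varepsilon|^2 .$$

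Every $r'\in K$ satisfies $|r-r'|^2\le|\varepsilon-r'|^2-|\varepsilon-r|^2$. For (b), take $r'=\tilde r$. For (a), take $r'=r^I$. It is the point of $K$ vanishing on $I$ that is nearest to $\varepsilon$, so it is at least as near as $\tilde r$. ∎

**The slope does not depend on the input.** Fix $m$ and a bounded Lipschitz function $F$ on $\mathbb R^m$ with Gaussian mean zero. Let $U$ now range over $m\times p$ matrices with orthonormal rows. For the set $I$ of the last $\lfloor\alpha N\rfloor$ samples, put

$$W_U=|I|^{-1}\sum_{i\in I}F(Ux_i)\,r_i\varepsilon_i .$$

We show that $\sup_U|W_U|\to0$ for fixed $\alpha$. First fix $U$.

- On $|\varepsilon|\le2\sigma\sqrt N$, the variable $W_U$ is $O(N^{-1/2})$-Lipschitz in $\varepsilon$. Its deviations of fixed size from $E_\varepsilon W_U$ have probability $e^{-cN}$.
- By Lemma 3(a), $E_\varepsilon W_U$ changes little between arrays in $\mathcal X$ that differ in a small fraction of rows. For a product measure, the points at Hamming distance at least $tN$ from a set of probability $1/4$ have probability at most $4e^{-t^2N}$ [15]. Thus, within $\mathcal X$, deviations of fixed size of $E_\varepsilon W_U$ from its median also have probability $e^{-cN}$.
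- By rotation invariance, $EW_U$ does not depend on $U$. Averaging over a uniformly random $U$ shows that $EW_U\to0$, because $p\to\infty$. The median therefore tends to zero too.

Now take a union bound over an operator-norm net of fixed small mesh, which has $e^{O(p)}=e^{o(N)}$ points. The approximation error is small by Hölder's inequality, since $F$ is bounded, $|r|\le|\varepsilon|$, and $\sum_i|(U-U')x_i|^2\le CmN\|U-U'\|^2$. Hence $\sup_U|W_U|\to0$ in probability, and in $L^1$ by boundedness in $L^2$.

Choose $U$ and the sign of $F$ as functions of the samples outside $I$. Gaussian integration by parts in $\varepsilon_N$ and Theorem 1 give

$$EW_U=\sigma^2E\{F(Ux_N)s_N\}+o(1).$$

By Lemmas 3(a) and 1(b), deleting $I$ changes the slope function negligibly as $\alpha\to0$. Make the choice that maximizes the correlation with the slope function of the reduced training set, and let $\alpha\to0$. This yields

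$$E\sup_U\big|E_x\{F(Ux)s(x)\}\big|\to0 .$$

By density, the same holds for every nonconstant Hermite polynomial $F$.

For a $(U,\rho)$-pair, the conditional covariance of $s(x_1)$ and $s(x_2)$ is the sum of the squares of these normalized Hermite coefficients, each weighted by $\rho$ raised to its degree. It therefore tends to zero for fixed $m$ and $\rho<1$. Eq. (17) now implies

$$E\operatorname{Var}_x s(x)\to0. \tag{20}$$

**Parts (a) and (b).** Apply Eq. (18) with $k=1$ and $\Omega=\psi_A(r)$, and let $A\to\infty$. Lemma 3(b) controls the empirical side. Gaussian integration by parts and tightness of $e$ show that the other side approaches $\sigma^2E_xs(x)$. By Eq. (19),

$$1-\widehat m/N=E_xs(x)+o(1).$$

Eq. (20), and Eq. (18) applied to $s$ and $s^2$, show that $s(x)$ and all but a vanishing fraction of the $s_i$ have this same value asymptotically.

With probability tending to one, $\sup_\theta|\sum_i\varepsilon_i\phi_\theta(x_i)|\le C\sqrt{Np}$. Hence $t\varepsilon\in K$ for a constant $t\in(0,1)$, which forces $|r|\ge t|\varepsilon|$. Since $\varepsilon^\top r\ge|r|^2$, Eq. (19) gives $1-\widehat m/N\ge t^2-o(1)$.

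These facts transfer to the original target. Eq. (7) follows from Eq. (18) with $\Omega=\chi(s)\ell(r/s)$, where the cutoff $\chi$ equals one above $t^2/2$. Taking $\ell(e)=\min(e^2,A^2)$ and using Lemma 3(b) proves Eq. (8).

**Part (c).** Here constants may depend on $q$ and $\sigma$, but not on $c_0$. Let $k=\lceil N/p\rceil$ and

$$f(x)=k^{-1/2}\sum_{l\le k}\pm(d_l^\top x)_+,$$

with independent uniform signs and unit directions. Call $f$ *good* if its directions have pairwise inner products at most $p^{-1/3}$ in absolute value, $E_xf^4\le C$, and $\sum_if(x_i)^2\le CN$. For large $C$ and inputs in $\mathcal X$, this has probability at least $1/2$.

Fix an even integer $j\ge6q$. For good $f$, the Gram matrix of the tensors $d_l^{\otimes j/2}$ has norm at most $2$. Thus $\sum_l(d^\top d_l)^j\le2$ for every unit vector $d$.

The Hermite component of $f$ of degree $2j$ is a fixed nonzero multiple of $T=k^{-1/2}\sum\pm d_l^{\otimes2j}$, and $|T|\to1$ for good $f$. For an independent network $f'$,

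$$|\langle T,T'\rangle|\le\frac2k\sum_{l'}\max_l|d_l^\top d'_{l'}|^j .$$

Each maximum of $|d_l^\top d'_{l'}|$ exceeds $1/2$ with probability at most $2ke^{-p/8}$. The right side is therefore at most $3/8$, except with probability $2^k(2ke^{-p/8})^{k/8}\le e^{-c_1N}$.

Outside this event, two good networks satisfy $\|f-f'\|^2\ge c_2$. Their fourth moments are bounded, so the lower-tail bound for sums of nonnegative variables gives $\sum_i(f-f')^2(x_i)\ge c_2N/2$, except with probability $e^{-c_3N}$.

Draw $e^{c_4N}$ networks, with $c_4$ small. With probability tending to one, at least a quarter are good and all good pairs are separated in this sense. Sudakov's bound and Gaussian concentration yield a good $f$ with $\sum_i\varepsilon_if(x_i)\ge c_5N$. Since $\Lambda\|f\|_1\le2c_0N$,

$$\mathcal C(tf)\le\tfrac12|\varepsilon|^2-(c_5-2c_0)tN+Ct^2N .$$

For $c_0<c_5/4$ and small $t$, this is at most $\frac12|\varepsilon|^2-c_6N$.

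Optimality gives $r^\top\widehat y=\Lambda\|\widehat f\|_1\ge0$, and hence $\min\mathcal C=\frac12|\varepsilon|^2-\frac12|\widehat y|^2$. Therefore $\varepsilon^\top\widehat y\ge|\widehat y|^2\ge2c_6N$. By Eq. (19), $\widehat m/N\ge2c_6/\sigma^2-o(1)$. ∎

## REFERENCES

[1] H. Akaike, "Fitting Autoregressive Models for Prediction," *Ann. Inst. Statist. Math.*, vol. 21, pp. 243–247, 1969.

[2] F. Bach, "Breaking the Curse of Dimensionality with Convex Neural Networks," *J. Mach. Learn. Res.*, vol. 18, 2017. See also [4].

[3] A.R. Barron, "Universal Approximation Bounds for Superpositions of a Sigmoidal Function," *IEEE Trans. Inform. Theory*, vol. 39, pp. 930–945, 1993.

[4] Y. Bengio, N. Le Roux, P. Vincent, O. Delalleau & P. Marcotte, "Convex Neural Networks," *Advances in Neural Information Processing Systems 18*, 2006.

[5] P.C. Bellec, "Out-of-Sample Error Estimation for M-Estimators with Convex Penalty," arXiv:2008.11840. See also [7].

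[6] P.C. Bellec & C.-H. Zhang, "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference," *Ann. Statist.*, vol. 49, 2021.

[7] P.C. Bellec, "Simultaneous Analysis of Approximate Leave-One-Out Cross-Validation and Mean-Field Inference," preprint, 2025.

[8] P. Craven & G. Wahba, "Smoothing Noisy Data with Spline Functions," *Numer. Math.*, vol. 31, pp. 377–403, 1979.

[9] A. De & R.A. Servedio, "Efficient Deterministic Approximate Counting for Low-Degree Polynomial Threshold Functions," *Proc. STOC*, 2014.

[10] D. Girard, "A Fast 'Monte-Carlo Cross-Validation' Procedure for Large Least Squares Problems with Noisy Data," *Numer. Math.*, vol. 56, pp. 1–23, 1989.

[11] L.K. Hansen & J. Larsen, "Linear Unlearning for Cross-Validation," *Adv. Comput. Math.*, vol. 5, pp. 269–280, 1996.

[12] J. Larsen & L.K. Hansen, "Generalization Performance of Regularized Neural Network Models," *Proc. IEEE Workshop on Neural Networks for Signal Processing*, 1994.

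[13] M. Ledoux & M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[14] H. Lin et al., "On the Accuracy of Approximate Leave-One-Out with Blockwise Nonsmooth Regularization in High-dimensions," arXiv:2610.27502, 2026.

[15] C. McDiarmid, "On the Method of Bounded Differences," *Surveys in Combinatorics*, pp. 148–188, 1989.

[16] J. Moody, "The Effective Number of Parameters: An Analysis of Generalization and Regularization in Nonlinear Learning Systems," *Advances in Neural Information Processing Systems 4*, pp. 847–854, 1992.

[17] H. Naganuma et al., "Takeuchi's Information Criteria as Generalization Measures for DNNs Close to NTK Regime," arXiv:2602.23219, 2026.

[18] B. Neyshabur, R. Tomioka & N. Srebro, "In Search of the Real Inductive Bias: On the Role of Implicit Regularization in Deep Learning," *ICLR Workshop*, 2015.

[19] G. Peccati & C.A. Tudor, "Gaussian Limits for Vector-Valued Multiple Stochastic Integrals," *Séminaire de Probabilités XXXVIII*, pp. 247–262, 2005.

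[20] K. Rahnama Rad & A. Maleki, "A Scalable Estimate of the Out-of-Sample Prediction Error via Approximate Leave-One-Out Cross-Validation," *J. Roy. Statist. Soc. B*, vol. 82, 2020.

[21] W.H. Rogers & T.J. Wagner, "A Finite Sample Distribution-Free Performance Bound for Local Discrimination Rules," *Ann. Statist.*, vol. 6, pp. 506–514, 1978.

[22] M. Vilucchio et al., "Asymptotics of Non-Convex Generalized Linear Models in High-Dimensions: A Proof of the Replica Formula," arXiv:2502.20003, 2025.

[23] G.G. Wen, H. Hu, Y.M. Lu, Z. Fan & T. Misiakiewicz, "When Does Gaussian Equivalence Fail and How to Fix It," preprint, 2025.

[24] J. Ye, "On Measuring and Correcting the Effects of Data Mining and Model Selection," *J. Amer. Statist. Assoc.*, vol. 93, pp. 120–131, 1998.
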